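# SLOWLY REFRESHED SOAP FINDS THE CURVATURE EIGENBASIS: A TRAJECTORY PERSPECTIVE ON LOW-NOISE KRONECKER QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix optimizers are thought to benefit from bases in which curvature is nearly diagonal. Existing arguments assume that the gradients already carry the curvature eigenvectors, through an aligned history or through noise whose covariance matches the curvature. We prove that SOAP can create this alignment itself. Our setting is a positive definite quadratic with a Kronecker-factored, or nearly Kronecker-factored, Hessian and small, nondegenerate Gaussian gradient noise of arbitrary covariance. The time scales are separated: Adam's memory tends to infinity, the basis refresh interval is longer, and the Gram memory is longer still. For any constant step size, any momentum, and any initialization with positive second-moment states, we show that (i) SOAP's basis diagonalizes the Hessian to any prescribed relative accuracy; (ii) its preconditioner matches a multiple of the inverse Hessian to that accuracy; and (iii) the number of refreshes needed is logarithmic in the condition number. We extend the analysis to one-step QR refreshes and, for a Kullback–Leibler variant of SOAP, give a weaker, averaged guarantee for arbitrary positive definite Hessians.

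## 1 INTRODUCTION

SOAP (Vyas et al., 2025) runs Adam in the eigenbasis of two running gradient Gram matrices. Like Muon (Jordan et al., 2024), it takes steps of the form

$$w^+=w-\eta\,QDQ^\top p, \tag{1}$$

where $p$ is the momentum, $Q$ is orthogonal, and $D$ is diagonal. Anonymous (2026) measured Gauss–Newton (GN) curvature in such bases during language model training. It was markedly more diagonal than in ambient coordinates, and more diagonal curvature generally went with faster training.

Why should a basis computed from gradients diagonalize curvature? For SOAP, that work gives two sufficient conditions. The first applies to a quadratic with Hessian $A\otimes B$ and assumes that past iterates are already nearly aligned with the eigenvectors of $A$ and $B$. Whether an optimizer produces such iterates is explicitly left unresolved. The second freezes the parameters and samples labels from the model, so that the gradient covariance equals the GN matrix. Neither covers the feedback loop of training, in which the basis determines the iterates and the iterates determine the next basis.

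We analyze this loop on the same quadratic and reach the following conclusion:

> On Kronecker quadratics with small gradient noise and separated time scales, SOAP's own oscillations drive its basis to diagonalize the Hessian, and its preconditioner becomes nearly proportional to the inverse Hessian.

No relation between the noise covariance and the curvature is needed. Our results all concern the limit of long Adam memory.

1. **Adam finds a diagonal envelope of the curvature.** Between refreshes, its scaling approaches the minimum-trace diagonal matrix that dominates the rotated Hessian. This holds even when a refresh makes the dynamics unstable (Proposition 1).
2. **Slow refreshes close the gap between envelope and curvature.** A log-determinant potential drives the Gram states close to multiples of $B^2$ and $A^2$. Its contraction rate per refresh is independent of the condition number (Theorem 1).
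3. **The learned preconditioner nearly recovers the GN step.** Its direction attains almost all of the GN decrease for every gradient. This includes problems whose conditioning no ambient diagonal scaling can improve (Corollary 1).
4. **The mechanism has extensions and limits.** It survives one-step QR refreshes (Theorem 2) and gives a guarantee for general Hessians under Kullback–Leibler (KL) Gram updates (Theorem 3). In the limiting recursion, alignment can fail without Gram memory or without Kronecker structure (Proposition 2).

## 2 RELATED WORK

**Curvature in optimizer-induced bases.** Morwani et al. (2025) relate Shampoo's Gram matrices to a Kronecker approximation of the gradient second moment. Wang et al. (2025) interpret SOAP as an approximate Newton method by treating such statistics as a Hessian approximation. Anonymous (2026), the closest work, proves diagonalization results for prescribed histories and for population Gram matrices. Eschenhagen et al. (2026) distinguish adaptation to noise from adaptation to the trajectory and note that the two are not yet well separated. In our setting the trajectory alone accounts for the alignment.

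**Convergence of SOAP.** Li & Lin (2026) and Sun et al. (2026) prove convergence rates for SOAP and related methods. The former analysis allows arbitrary orthogonal bases, so it does not identify a benefit of the basis that SOAP selects. We characterize that basis and the resulting preconditioner.

**Oscillation and implicit curvature information.** Adaptive methods operate near a stability threshold (Cohen et al., 2022). Using a heuristically derived central flow, Cohen et al. (2025) found that RMSProp's stationary preconditioner solves a minimum-trace semidefinite program; see also Regis & Chewi (2026). That fixed-basis characterization is their idea, and Proposition 1 proves the version we need for the stochastic algorithm. Kumar (2026) studies two-cycles of Muon on linear regression. Our main contribution is the global analysis of a basis that changes in response to such oscillations.

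## 3 A TRAJECTORY PERSPECTIVE ON SOAP

### 3.1 PRELIMINARIES

**Notation.** For $W\in\mathbb R^{m\times n}$, let $w=\operatorname{vec}(W)$ stack its columns, and put $d=mn$ and $M=\max(m,n)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $C^Q=Q^\top CQ$. The diagonal Frobenius ratio of Anonymous (2026) is $\rho_{\rm diag}(C)=\|\operatorname{Diag}(C)\|_F/\|C\|_F$.

**Noisy quadratic model.** The loss and stochastic gradients are

$$\mathcal L(w)=\tfrac12(w-w_\star)^\top H(w-w_\star),\qquad g_t=\operatorname{vec}(G_t)=H(w_t-w_\star)+\sigma\xi_t .$$

Here $H\succ0$, $\sigma>0$, and the $\xi_t\sim\mathcal N(0,\Xi)$ are independent, with $\Xi\succ0$. For weighted least squares with input second moment $A\in\mathbb R^{n\times n}$ and output weight $B\in\mathbb R^{m\times m}$, both the Hessian and the GN matrix equal $A\otimes B$. When $n=1$, every $H$ has this form.

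### 3.2 SOAP AND ITS TIME SCALES

**Algorithm 1 (SOAP).** Fix $\eta>0$ and $\beta\in[0,1)$. The initial state consists of arbitrary $w_1,p_0$, an entrywise positive $v_0$, and $L_0,R_0\succ0$. Let $Q_L,Q_R$ be orthogonal eigenbases of $L_0,R_0$, and write $Q=Q_R\otimes Q_L$. For $t\ge1$,

$$
\begin{aligned}
p_t&=\beta p_{t-1}+(1-\beta)g_t, & v_t&=(1-\epsilon)v_{t-1}+\epsilon\,(Q^\top g_t)^{\odot2},\\
w_{t+1}&=w_t-\eta QD_tQ^\top p_t, & D_t&=\operatorname{Diag}(v_t)^{-1/2},\\
L_t&=(1-\epsilon')L_{t-1}+\epsilon' G_tG_t^\top, & R_t&=(1-\epsilon')R_{t-1}+\epsilon' G_t^\top G_t .
\end{aligned}
$$

After every $K$ steps, replace $Q_L,Q_R$ by orthogonal eigenbases of $L_t,R_t$, chosen by any measurable rule. No other state is reset.

We omit bias correction and denominator damping, and we give the Gram states their own decay rate. Period $k\ge0$ consists of steps $kK+1,\dots,(k+1)K$. Its basis $Q_k$ comes from $L^{(k)}=L_{kK}$ and $R^{(k)}=R_{kK}$. We parametrize the time scales by

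$$K=\lceil S/\epsilon\rceil,\qquad (1-\epsilon')^K=1-h .$$

Thus $S$ is the period length in units of Adam's memory, and $h$ is the fraction of Gram memory replaced per period. We take $S$ large and $h$ small, and then let $\epsilon\to0$. Finally, define

$$\tau=\frac{\eta(1-\beta)}{2(1+\beta)},\qquad P_t=(\tau D_t)^{-1}.$$

With $Q$ and $D_t$ frozen, the iteration is stable exactly when $P_t\succ H^Q$.

### 3.3 DIAGONAL ENVELOPES ACROSS BASES

**Definition 1 (Diagonal envelope).** For $C\succ0$, let $\operatorname{Env}(C)$ be the minimizer on the left of

$$\min\{\operatorname{tr}P: P\text{ diagonal},\ P\succeq C\}=\max\{\langle C,X\rangle: X\succeq0,\ \operatorname{Diag}(X)=I\}. \tag{2}$$

Its gap is $\Lambda(C)=\log\det\operatorname{Env}(C)-\log\det C\ge0$.

This is the primal–dual pair behind the max-cut relaxation (Goemans & Williamson, 1995). The gap $\Lambda(C^Q)$ vanishes exactly when $Q$ diagonalizes $C$.

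**Lemma 1.** Let $C\succ0$ have size $q\times q$. The minimizer in (2) is unique, and:

1. $\operatorname{tr}C^2\le\operatorname{tr}\operatorname{Env}(C)^2\le q\operatorname{tr}C^2$;
2. $C\preceq\operatorname{Env}(C)\preceq e^{\Lambda(C)}C$;
3. $\operatorname{Env}(A\otimes B)=\operatorname{Env}(A)\otimes\operatorname{Env}(B)$ for all $A,B\succ0$.

The product rule is a standard duality argument, familiar from XOR games (Cleve et al., 2008). It will decouple SOAP's left and right rotations.

## 4 THEORETICAL OBSERVATIONS

### 4.1 ADAM'S SCALING APPROACHES THE DIAGONAL ENVELOPE

Consider one period with basis $Q$, and number its steps $1,\dots,K$. Its contribution to the Gram states is determined by

$$\bar\Sigma=\tau^{-2}\sum_{t=1}^K\omega_t\,Q^\top g_tg_t^\top Q,\qquad \omega_t=\frac{\epsilon'(1-\epsilon')^{K-t}}{h}.$$

For $h\le1/2$, the weights are increasing, sum to one, and are at most $2/K$.

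**Proposition 1 (One period).** Fix $d,\eta,\beta$, bounds $0<\lambda_-\le\lambda_+$, an accuracy $\iota\in(0,1]$, and a compact set $\mathcal V_0\subset(0,\infty)^d$. There are $\sigma_1,\nu_1\in(0,1]$ and $S_1$ such that the following holds for all $0<\sigma\le\sigma_1$, $S\ge S_1$, and $0<h\le1/2$.

Suppose that $H$ and $\Xi$ have spectra in $[\lambda_-,\lambda_+]$, that $v_0\in\mathcal V_0$, and that $\|w_1-w_\star\|^2+\|p_0\|^2\le1/\epsilon$. Let $P_\star\succeq H^Q$ be diagonal with $\operatorname{tr}P_\star\le\operatorname{tr}\operatorname{Env}(H^Q)+\nu_1$. With probability tending to one as $\epsilon\to0$, uniformly in $H,\Xi,Q,P_\star$ and the initial state:

(a) $\|P_t-P_\star\|\le\iota$ for $K/2\le t\le K$, and $\|w_{K+1}-w_\star\|^2+\|p_K\|^2\le1/\epsilon$;

(b) $\|\operatorname{Diag}(\bar\Sigma)-P_\star^2\|\le\iota$ and $\langle (H^Q)^{-1}-P_\star^{-1},\bar\Sigma\rangle\le\iota$.

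The initial preconditioner may be unstable. This matters because an eigenbasis can change abruptly while $v$ is carried over. For $P_\star=\operatorname{Env}(H^Q)$ and $\iota=0$, part (b) says that $\bar\Sigma=P_\star XP_\star$ for a maximizer $X$ in (2).

**Observation 1:** In this regime, Adam's scaling approaches the diagonal envelope, and its oscillations approximately solve the dual problem.

### 4.2 THE SOAP BASIS DIAGONALIZES THE CURVATURE

A maximizer $X$ may have rank one, so a single period need not reveal the curvature eigenvectors. Our main theorem shows that successive periods do. To measure the initial mismatch, take $r\ge1$ such that

$$r^{-1}B^2\preceq\frac{L_0}{\tau^2\operatorname{tr}A^2}\preceq rB^2,\qquad r^{-1}A^2\preceq\frac{R_0}{\tau^2\operatorname{tr}B^2}\preceq rA^2 .$$

**Theorem 1 (Global alignment of SOAP).** Fix $A,B,\Xi\succ0$, $\eta>0$, $\beta\in[0,1)$, $\delta\in(0,1/2]$, and any initial state of Algorithm 1. There are $\sigma_0,\nu_0,S_0>0$ with the following property. Suppose

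$$(1-\nu_0)A\otimes B\preceq H\preceq A\otimes B,\qquad 0<\sigma\le\sigma_0,\qquad S\ge S_0,\qquad 0<h\le\frac{\delta^2}{2^{15}M^5}.$$

Fix any period

$$k\ge k_\star:=\frac{C_\star}{h}\log\frac{Mr}{\delta},$$

where $C_\star$ is an absolute constant. With probability tending to one as $\epsilon\to0$, every step $t$ in the second half of period $k$ satisfies

$$(1-\delta)H^{Q_k}\preceq P_t\preceq(1+\delta)H^{Q_k}. \tag{3}$$

On the same event, a positive multiple of $L^{(k)}$ lies between $(1-\delta)B^2$ and $(1+\delta)B^2$, and likewise for $R^{(k)}$ and $A^2$.

The admissible $h$ is independent of the spectra of $A$ and $B$. For $L_0,R_0$ equal to identity matrices, $\|A\|=\|B\|=1$, and fixed $\tau$, the number $k_\star$ is logarithmic in the condition number $\kappa(H)$. The thresholds $\sigma_0,\nu_0,S_0$ and the required $\epsilon$ do depend on conditioning. Thus $k_\star$ bounds the number of refreshes, and we do not bound the number of gradient steps.

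The proof tracks the matrix $Y\propto B^{-1}LB^{-1}$, normalized to have trace $m$. Each period moves $Y$ toward another matrix $X$ of trace $m$. Since Adam runs in the eigenbasis of $L$, the quantity $\operatorname{tr}(Y^{-1}X)$ depends only on coordinatewise second moments, which Proposition 1 controls. In the low-noise limit this gives

$$\operatorname{tr}(Y^{-1}X)\ge m\,(\det Y)^{-1/m}.$$

The right side exceeds $m$ unless $Y=I$. Each period therefore supplies an ascent direction for $\log\det Y$, as in sequential D-optimal design (Wynn, 1970). The maximum is at $Y=I$, where $L\propto B^2$.

**Observation 2:** Adam's oscillations favor directions that the Gram state underrepresents. Averaging them aligns the basis with the curvature, whatever the noise covariance.

### 4.3 THE LEARNED PRECONDITIONER NEARLY RECOVERS THE GN STEP

For a gradient $g\neq0$, let $\Delta_{\rm GN}=\frac12g^\top H^{-1}g$ be the decrease achieved by the GN step. Let $\Delta_{Q,D}$ be the best decrease along $-QDQ^\top g$.

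**Corollary 1.** Whenever (3) holds:

1. $\rho_{\rm diag}(H^{Q_k})^2\ge1-\delta^2$;
2. each diagonal entry of $D_t^{-1}$ is within a factor $1\pm\delta$ of the corresponding entry of $\tau H^{Q_k}$;
3. $\Delta_{Q_k,D_t}\ge(1-\delta^2)\Delta_{\rm GN}$ for every $g\ne0$.

The rotation is essential. Take $A=B=\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$ with $0<b<1$. The vectors $(1,1)^{\otimes2}$ and $(1,-1)^{\otimes2}$ are extreme eigenvectors of $H=A\otimes B$, and every diagonal quadratic form takes the same value on both. Adam's preconditioned condition number is therefore always at least $\kappa(H)$. Under Theorem 1, SOAP's is at most $(1+\delta)/(1-\delta)$.

Part 2 involves the first power of the diagonal curvature, whereas Anonymous (2026) reports a square root in minibatch training. A square root is expected when noise with covariance proportional to $H$ dominates the gradient. Our result predicts a different exponent at low noise.

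**Observation 3:** In this regime, the learned basis and scaling together give nearly the full GN preconditioner.

### 4.4 EXTENSIONS: QR REFRESHES AND GENERAL CURVATURE

**One-step QR refreshes.** Practical SOAP replaces the eigendecompositions by $Q_L\leftarrow\operatorname{QR}(L_tQ_L)$ and $Q_R\leftarrow\operatorname{QR}(R_tQ_R)$, where $\operatorname{QR}$ returns the orthogonal factor.

**Theorem 2.** Use these refreshes, with any initial bases, under the assumptions of Theorem 1. For every $\Theta>0$ there are $h_0>0$ and $C_\Theta<\infty$ such that the following holds for each $h\le h_0$. With probability tending to one as $\epsilon\to0$, (3) holds throughout the second half of all but at most $C_\Theta$ of the periods $k_\star\le k\le\Theta/h$. The constants may depend on the curvature and initial state, but not on $h$.

**Arbitrary curvature.** The KL rule of Lin et al. (2026), in idealized form, replaces $G_tG_t^\top$ and $G_t^\top G_t$ in Algorithm 1 by $G_tR_{t-1}^{-1}G_t^\top/n$ and $G_t^\top L_{t-1}^{-1}G_t/m$. Define

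$$\chi(H)=\inf\left\{\left(\frac{\det(A\otimes B)}{\det H}\right)^{1/d}: A,B\succ0,\ H^2\preceq(A\otimes B)^2\right\}.$$

This equals one for Kronecker $H$. In general it is at most the ratio of the extreme singular values of $(A\otimes B)^{-1}H$, for any $A,B\succ0$.

**Theorem 3.** Use the KL rule with exact refreshes. Fix any $H,\Xi\succ0$, $\eta>0$, $\beta\in[0,1)$, $\delta\in(0,1)$, and an initial state. There are $\sigma_0,S_0,\Theta,h_0>0$ such that the following holds for $0<\sigma\le\sigma_0$, $S\ge S_0$, $0<h\le h_0$, and $\bar k=\lceil\Theta/h\rceil$. With probability tending to one as $\epsilon\to0$, we have $P_{(k+1)K}\succeq(1-\delta)H^{Q_k}$ for all $k<\bar k$, and

$$\frac1{\bar k}\sum_{k<\bar k}\frac1d\log\frac{\det P_{(k+1)K}}{\det H}\le\log\chi(H)+\delta .$$

Thus the eigenvalues of $P^{-1}H^Q$ at the ends of periods are at most $1/(1-\delta)$, and their overall geometric mean is at least $e^{-\delta}/\chi(H)$.

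**Limits of the mechanism.** The *limiting recursion* is the period-to-period Gram update of Algorithm 1 with $\bar\Sigma$ replaced by $PXP$, where $P=\operatorname{Env}(H^Q)$ and $X$ is a maximizer in (2). The next result concerns this recursion only.

**Proposition 2.** (a) With $h=1$, $n=1$, and $H=\operatorname{Diag}(3,2)$, the limiting recursion has a two-cycle of bases, neither of which diagonalizes $H$. (b) With $m=n=2$ and $H=\operatorname{Diag}(5,1,2,4)$, it has, for every $h$, a fixed point whose basis does not diagonalize $H$.

In (b) the ambient basis is already perfect. The existence of a product eigenbasis therefore does not suffice for global alignment of the recursion.

## 5 CONCLUSION

On low-noise Kronecker quadratics with separated time scales, SOAP learns both a nearly diagonalizing basis and the curvature along it. This settles the trajectory question of Anonymous (2026) for the SOAP basis in that regime, without assuming an aligned history or Fisher-type noise. Our guarantees are asymptotic in Adam's memory. They describe the preconditioner, while the iterates continue to oscillate at constant step size. We do not cover nonquadratic losses, or refreshes at every step with one shared decay rate, as used in that paper's experiments.

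## REFERENCES

Anonymous. Toward a more favorable curvature structure: A basis perspective on matrix optimizers. Submission to ICLR 2027, 2026.

Albert Benveniste, Michel Métivier, and Pierre Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Richard Cleve, William Slofstra, Falk Unger, and Sarvagya Upadhyay. Perfect parallel repetition theorem for quantum XOR proof systems. *Computational Complexity*, 17, 2008.

Jeremy Cohen, Behrooz Ghorbani, Shankar Krishnan, et al. Adaptive gradient methods at the edge of stability. *arXiv:2207.14484*, 2022.

Jeremy Cohen, Alex Damian, Ameet Talwalkar, J. Zico Kolter, and Jason D. Lee. Understanding optimization in deep learning with central flows. In *ICLR*, 2025.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Runa Eschenhagen, Anna Cai, Tsung-Hsien Lee, and Hao-Jun Michael Shi. Clarifying Shampoo: Adapting spectral descent to stochasticity and the parameter trajectory. *arXiv:2602.09314*, 2026.

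Michel Goemans and David Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

Keller Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

Akash Kumar. Can representation learning decouple from loss minimization? Polar updates have an answer. *arXiv:2609.36240*, 2026.

Huan Li and Zhouchen Lin. Convergence rate analysis of SOAP with arbitrary orthogonal projection matrices. *arXiv:2604.21616*, 2026.

Wu Lin, Scott C. Lowe, Felix Dangel, Runa Eschenhagen, Zikun Xu, and Roger Grosse. Understanding and improving Shampoo and SOAP via Kullback-Leibler minimization. In *ICLR*, 2026.

Depen Morwani, Itai Shapira, Nikhil Vyas, Eran Malach, Sham Kakade, and Lucas Janson. A new perspective on Shampoo's preconditioner. In *ICLR*, 2025.

Eric Regis and Sinho Chewi. Unifying central flow, rod flow, and the edge coupling. *arXiv:2611.08358*, 2026.

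Yiwen Sun, Huan Li, and Zhouchen Lin. Convergence of rotation-based matrix optimizers: A unified analysis of SOAP, Conda, and SPlus. *arXiv:2609.24522*, 2026.

Nikhil Vyas, Depen Morwani, Rosie Zhao, Itai Shapira, David Brandfonbrener, Lucas Janson, and Sham Kakade. SOAP: Improving and stabilizing Shampoo using Adam for language modeling. In *ICLR*, 2025.

Sifan Wang, Ananyae Kumar Bhartari, Bowen Li, and Paris Perdikaris. Gradient alignment in physics-informed neural networks: A second-order optimization perspective. *arXiv:2502.00604*, 2025.

Henry Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41, 1970.

## A PROOFS OF MAIN-TEXT RESULTS

### A.1 PROOF OF LEMMA 1

*Proof.* Both programs in (2) are strictly feasible, so their optima are equal and attained. Any optimal pair satisfies $PX=CX$. Hence $P=\operatorname{Diag}(CX)$, and fixing one maximizer $X$ proves uniqueness.

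Since $P\succeq C$, we have $\operatorname{tr}P^2\ge\operatorname{tr}C^2$. Also, $\operatorname{tr}P^2=\operatorname{tr}(PXP)=\operatorname{tr}(CXC)\le q\operatorname{tr}C^2$. The eigenvalues of $C^{-1}P$ are at least one and have product $e^{\Lambda(C)}$, which gives part 2. For part 3, the Kronecker products of the two minimizers and of two maximizers are feasible for $A\otimes B$ and have equal objective values. □

### A.2 PROOF OF PROPOSITION 1

*Proof.* Translate and rotate so that $w_\star=0$ and $Q=I$. Constants $C$ depend only on the data fixed in the first sentence of the proposition. In particular, they do not depend on $\sigma\le1$, $S$, or $\epsilon$. Assume $S\ge4$. Put

$$P(v)=\tau^{-1}\operatorname{Diag}(v)^{1/2},\qquad N(v)=H^{-1}-P(v)^{-1},\qquad N_\star=H^{-1}-P_\star^{-1}\succeq0,$$

$$\mathcal K_\gamma=\{v>0: N(v)\succeq\gamma I,\ \|v\|_\infty\le1/\gamma\}.$$

For $\gamma>0$, the set $\mathcal K_\gamma$ is compact, because $N(v)\succeq0$ implies $P(v)\succeq H$. The vector $z_t=(w_t,p_t,g_t)$ obeys

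$$z_{t+1}=\mathcal A(v_t)z_t+\sigma\mathcal B\xi_{t+1},\qquad \mathcal B\xi=(0,(1-\beta)\xi,\xi), \tag{4}$$

with $\mathcal A$ smooth on $(0,\infty)^d$. Let $\mathcal F_t$ denote the history through step $t$. The proof has six steps.

**Step 1: Bound the initial transient.** Let $t_\epsilon=\lfloor1/\epsilon\rfloor$. Sums in this step run over $1\le t\le t_\epsilon$. We work on the event $\mathcal E=\{\epsilon\sum\|\xi_t\|^2\le2\operatorname{tr}\Xi\}$, whose probability tends to one.

Set $\Gamma=\epsilon\sum\|g_t\|^2$, $u_t=D_tp_t$, and $\hat v_t=v_0+\epsilon\sum_{j\le t}g_j^{\odot2}$. For $\epsilon\le1/2$ we have $\hat v_t/4\le v_t\le\hat v_t$. In each coordinate,

$$\frac{p_t^2}{\hat v_t}\le\beta\frac{p_{t-1}^2}{\hat v_{t-1}}+(1-\beta)\frac{g_t^2}{\hat v_t},\qquad \epsilon\sum\frac{g_t^2}{\hat v_t}\le\log\frac{\hat v_{t_\epsilon}}{v_0}.$$

As in standard Adam analyses (Défossez et al., 2022), summing gives $\epsilon\sum\|u_t\|^2\le C\log(2+\Gamma)$.

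The error $e_t=p_t-Hw_t$ satisfies $\epsilon\|e_1\|^2\le C$ and

$$e_t=\beta e_{t-1}+\beta\eta Hu_{t-1}+(1-\beta)\sigma\xi_t\qquad(t\ge2).$$

Hence $\epsilon\sum\|e_t\|^2\le C\log(2+\Gamma)$. Summing the identity

$$\eta\,p_t^\top u_t=\mathcal L(w_t)-\mathcal L(w_{t+1})+\eta\,e_t^\top u_t+\tfrac{\eta^2}{2}u_t^\top Hu_t$$

now gives $\epsilon\sum p_t^\top u_t\le C\log(2+\Gamma)$. Since $p_t^\top u_t\ge\|p_t\|^2/\sqrt{C+\Gamma}$ and $g_t=p_t-e_t+\sigma\xi_t$, we obtain

$$\Gamma\le C\sqrt{1+\Gamma}\,\log(2+\Gamma).$$

Thus $\Gamma\le C$. Using also $Hw_t=p_t-e_t$, we find a constant $\Gamma_0$ and a compact $\mathcal V_1\subset(0,\infty)^d$, both independent of $\sigma$, such that on $\mathcal E$,

$$\sum\|z_t\|^2\le\Gamma_0t_\epsilon,\qquad v_t\in\mathcal V_1\quad(0\le t\le t_\epsilon). \tag{5}$$

**Step 2: Solve the frozen system.** Freeze $v$, and put $x_t=H^{1/2}w_t$ and $T=H^{1/2}P(v)^{-1}H^{1/2}$. Eliminating the momentum gives

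$$x_{t+1}=(1+\beta)(I-2T)x_t-\beta x_{t-1}-2(1+\beta)\sigma TH^{-1/2}\xi_t. \tag{6}$$

An eigenvalue $\mu>0$ of $T$ contributes the characteristic polynomial

$$y^2-(1+\beta)(1-2\mu)y+\beta .$$

The eigenvalues of $\mathcal A(v)$ are these roots and zeros. Both roots lie in the open unit disk exactly when $\mu<1$. Thus $\mathcal A(v)$ is stable exactly when $N(v)\succ0$.

In the stable case, let $\Sigma(v)$ be the stationary covariance of $g_t$. If $\Xi=H$, the modes of (6) are independent second-order autoregressions, with variances $\sigma^2\frac{1+\beta}{1-\beta}\frac{\mu}{1-\mu}$. Then

$$\Sigma(v)=\sigma^2H^{1/2}\Big(I+\tfrac{1+\beta}{1-\beta}T(I-T)^{-1}\Big)H^{1/2}.$$

The stationary covariance is linear and monotone in $\Xi$, and $N(v)^{-1}=H^{1/2}(I-T)^{-1}H^{1/2}$. For general $\Xi$ we therefore have

$$c_1\sigma^2N(v)^{-1}\preceq\Sigma(v)\preceq c_2\sigma^2N(v)^{-1},\qquad c_1=\frac{\lambda_-}{\lambda_+},\quad c_2=\frac{1+\beta}{1-\beta}\frac{\lambda_+}{\lambda_-}. \tag{7}$$

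**Step 3: Enter the stable region.** For $\mu\ge1$, both roots $y_1,y_2$ are real and nonpositive, and one is at most $-1$. Every impulse-response coefficient $\sum_{a=0}^iy_1^ay_2^{i-a}$ then has modulus at least one. These coefficients are continuous in $\mu$. Given an integer $J\ge2$, we can therefore choose $\gamma\in(0,1/(2\lambda_+)]$ so that the first $J$ coefficients have modulus at least $1/2$ whenever $\mu\ge1-\gamma\lambda_+$. Decrease $\gamma$ so that $\|v\|_\infty\le1/\gamma$ on $\mathcal V_1$.

Call a time $t$ *moderate* if $v_t\in\mathcal V_1$ and $\|z_t\|^2\le4\Gamma_0$. Call it *bad* if it is moderate and $v_t\notin\mathcal K_\gamma$. At a bad time, $T$ has an eigenvalue exceeding $1-\gamma\lambda_+$.

Continue from a bad time with $v$ frozen. Given $\mathcal F_t$, the corresponding coordinate of $x_{t+J}$ is Gaussian with variance at least $c\sigma^2J$, where $c>0$ is independent of $J$ and $\gamma$. A Gaussian of any mean exceeds half its standard deviation in modulus with probability at least $0.6$. With conditional probability $0.95$, the next $J$ noises are bounded by a constant, and then the true and frozen runs differ by $O(\epsilon)$. Hence, for some $c'>0$ independent of $J$ and $\gamma$, and all small $\epsilon$,

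$$\Pr(\|z_{t+J}\|^2\ge c'\sigma^2J\mid\mathcal F_t)\ge\tfrac12\quad\text{at every bad time}.$$

Let $I_t$ indicate a bad time and let $I_t'$ indicate the displayed event. The variables $I_t(I_t'-\mathbb E[I_t'\mid\mathcal F_t])$ are bounded, centered, and uncorrelated at lags of at least $J$. Their sum over $t\le t_\epsilon-J$ is therefore $o(t_\epsilon)$ in probability.

By (5), at least $t_\epsilon/2$ of these times are moderate. Suppose all moderate times are bad. Outside an event of vanishing probability, we then have $\sum I'_t\ge t_\epsilon/5$, so (5) forces $\Gamma_0\ge c'\sigma^2J/5$. Choose $J$ large enough to violate this inequality. With probability tending to one, the first moderate time $t_0$ with $v_{t_0}\in\mathcal K_\gamma$ thus satisfies $t_0\le t_\epsilon$.

**Step 4: Analyze the averaged equation.** On $\{N(v)\succ0\}$, consider

$$\dot v=\operatorname{diag}\Sigma(v)-v,\qquad v(0)\in\mathcal K_\gamma\cap\mathcal V_1. \tag{8}$$

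Define $\psi(v)=\sum_i(P(v)_{ii}-P_{\star,ii})^2/P_{\star,ii}$. Its partial derivatives are $\partial_i\psi=\tau^{-2}(P_{\star,ii}^{-1}-P(v)_{ii}^{-1})$, so

$$\dot\psi=\tau^{-2}\langle N(v)-N_\star,\Sigma(v)\rangle-\psi-\big(\operatorname{tr}P(v)-\operatorname{tr}P_\star\big).$$

The matrix $P(v)$ is feasible in (2), so $\operatorname{tr}P(v)\ge\operatorname{tr}P_\star-\nu_1$. With (7), this gives

$$\dot\psi+\psi+\tau^{-2}\langle N_\star,\Sigma(v)\rangle\le\varrho:=c_2d\sigma_1^2/\tau^2+\nu_1 . \tag{9}$$

Take $\varrho\le1$. Then $\psi\le C$, and the entries of $v$ stay in $[\tau^2\lambda_-^2,C]$. Writing $n_i=(N(v)^{-1})_{ii}$, we also obtain from (7)

$$\frac{d}{ds}\log\det N(v)=\frac\tau2\sum_in_iv_i^{-3/2}(\Sigma(v)_{ii}-v_i)\ge C^{-1}\sigma^2\sum_in_i^2-C\sum_in_i .$$

This is positive when $\det N(v)$ is small enough, since $\sum_in_i\ge d(\det N(v))^{-1/d}$. Thus $\det N(v)$ stays bounded away from zero. Because $N(v)\preceq H^{-1}$, the solution exists for all $s\ge0$ and remains in $\mathcal K_{\gamma'}$, for some $\gamma'>0$ that is uniform once $\sigma$ is fixed.

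**Step 5: Track the averaged equation.** We use the Poisson-equation method (Benveniste et al., 1990). Implicit constants in this step may depend on $\sigma$ and $S$. Put $b_\epsilon=\log(1/\epsilon)$, and let $t_1$ be the first time after $t_0$ with $v_t\notin\mathcal K_{\gamma'/2}$ or $\|\xi_t\|>b_\epsilon$.

On $\mathcal K_{\gamma'/2}$, define $\|z\|_v^2=\sum_{j\ge0}\|\mathcal A(v)^jz\|^2$. By compactness, these norms are uniformly equivalent to the Euclidean norm and Lipschitz in $v$. The matrix $\mathcal A(v)$ contracts $\|\cdot\|_v$ by a uniform factor below one. Induction in (4) gives

$$\|z_t\|=O(b_\epsilon),\qquad\|v_t-v_{t-1}\|=O(\epsilon b_\epsilon^2)\qquad(t_0<t<t_1),$$

because each change of norm costs only a factor $1+O(\epsilon b_\epsilon^2)$.

Let $\mathcal C(v)$ be the stationary covariance of $z$, and let $\mathcal T_v(Y)=Y-\mathcal A(v)Y\mathcal A(v)^\top$. Both $\mathcal C(v)$ and $\mathcal T_v^{-1}$ are bounded and Lipschitz on $\mathcal K_{\gamma'/2}$. Equation (4) gives

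$$z_tz_t^\top-\mathcal C(v_t)=\mathcal T_{v_t}^{-1}\big(z_tz_t^\top-z_{t+1}z_{t+1}^\top+E_{t+1}\big),$$

where $E_{t+1}$ is a martingale difference with conditional second moment $O(b_\epsilon^2)$ for $t_0\le t<t_1$.

Multiply by $\epsilon$ and sum. Summation by parts bounds the telescoping part by $O(\epsilon b_\epsilon^4)$. Doob's inequality bounds the stopped martingale by $O(\sqrt\epsilon\,b_\epsilon)$ in probability. The last summand can be bounded directly by $O(\epsilon b_\epsilon^2)$. Hence, in probability,

$$\max_{t_0\le t<t_1,\ t\le K}\Big\|\epsilon\sum_{j=t_0+1}^t\big(g_jg_j^\top-\Sigma(v_j)\big)\Big\|\to0. \tag{10}$$

By Grönwall's inequality, $v_t$ is uniformly within $o(1)$ of the solution of (8) started at $v_{t_0}$ and evaluated at $s=\epsilon(t-t_0)$. That solution stays in $\mathcal K_{\gamma'}$. Gaussian tails give $\max_{t\le K}\|\xi_t\|\le b_\epsilon$ with probability tending to one, and then one further step changes $v$ by $o(1)$. Thus $t_1>K$ with probability tending to one. All bounds are uniform over the compact set of admissible $H,\Xi$.

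**Step 6: Combine the bounds.** Equations (5), (9), and (10) give $\max_{t\le K}\|v_t\|\le C$ and

$$\psi(v_t)\le Ce^{-\epsilon t}+\varrho+o(1),\qquad \epsilon\sum_{t\le K}\tau^{-2}g_t^\top N_\star g_t\le C+\varrho S+o(1).$$

Since $\omega_t\le2/K$, it follows that $\langle N_\star,\bar\Sigma\rangle\le2\varrho+C/S+o(1)$.

Next, $g_t^{\odot2}=v_{t-1}+(v_t-v_{t-1})/\epsilon$. Summation by parts with the monotone weights gives

$$\Big\|\tau^2\operatorname{diag}\bar\Sigma-\sum_t\omega_tv_{t-1}\Big\|\le C/S .$$

Finally, $\|P(v_t)-P_\star\|$ and $\|P(v_t)^2-P_\star^2\|$ are at most $C\sqrt{\psi(v_t)}$. All three errors in (a) and (b) are therefore at most $C(\sqrt\varrho+1/S)+o(1)$. Choose $\sigma_1,\nu_1$ small and $S_1$ large. The final-state bound in (a) follows from $\|z_K\|=O(b_\epsilon)$. □

### A.3 PROOF OF THEOREM 1

*Proof.* Put $\zeta=\delta^2/(2048M^2)$. We first record an elementary inequality. If $P\succeq C\succ0$, $F\succeq0$, and $N=C^{-1}-P^{-1}$, then

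$$\Big|\sqrt{\operatorname{tr}(C^{-2}F)}-\sqrt{\operatorname{tr}(P^{-2}F)}\Big|\le\|NF^{1/2}\|_F\le\sqrt{\|C^{-1}\|\,\langle N,F\rangle}. \tag{11}$$

**Step 1: Apply Proposition 1 in every period.** In a period with bases $Q_L,Q_R$, write

$$\tilde A=A^{Q_R},\quad\tilde B=B^{Q_L},\quad P_A=\operatorname{Env}(\tilde A),\quad P_B=\operatorname{Env}(\tilde B),\quad P_\star=P_A\otimes P_B .$$

Then $P_\star\succeq H^Q$. Lemma 1(3) gives $\operatorname{tr}\operatorname{Env}(H^Q)\ge(1-\nu_0)\operatorname{tr}P_\star$ and $\operatorname{tr}P_\star\le d\|A\|\|B\|$. Hence $P_\star$ is admissible in Proposition 1 when $\nu_0\le1/2$ is small enough.

Choose $\lambda_\pm$ to cover $\Xi$ and all admissible $H$, and take $\iota\le\min(1,\lambda_-/2)$. Let $\mathcal V_0$ contain $v_0$ and every $v$ with $\frac12\lambda_-I\preceq P(v)\preceq(d\lambda_++2)I$. Conclusion (a) for one period then supplies the initial conditions for the next.

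Condition successively on the past and take a union bound. With probability tending to one, (a) and (b) hold in every period up to any fixed index. The rest of the proof is deterministic.

**Step 2: Decouple the two sides.** Let $\tilde F$ be the left marginal of $\bar\Sigma$, defined by $\langle Y,\tilde F\rangle=\langle I_n\otimes Y,\bar\Sigma\rangle$ for all $Y$. Since $H\preceq A\otimes B$,

$$
\begin{aligned}
(H^Q)^{-1}-P_\star^{-1}&\succeq\tilde A^{-1}\otimes(\tilde B^{-1}-P_B^{-1})+(\tilde A^{-1}-P_A^{-1})\otimes P_B^{-1}\\
&\succeq\|A\|^{-1}I_n\otimes(\tilde B^{-1}-P_B^{-1}).
\end{aligned}
$$

Conclusion (b) and inequality (11) therefore give

$$\tilde F_{ii}=\operatorname{tr}(P_A^2)\,P_{B,ii}^2+O(\iota),\qquad\operatorname{tr}(\tilde B^{-2}\tilde F)=m\operatorname{tr}(P_A^2)+O(\sqrt\iota),$$

with constants depending only on $A$ and $B$.

Rescale the left Gram state by $1/(\tau^2\operatorname{tr}A^2)$, keeping the same notation. Then

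$$L^{(k+1)}=(1-h)L^{(k)}+hF_k,\qquad F_k=Q_L\tilde FQ_L^\top/\operatorname{tr}A^2 .$$

Set $f_k=\operatorname{tr}(B^{-2}F_k)/m$ and $\Lambda_k=\Lambda(\tilde B)$. By Lemma 1(1), we can choose $\iota$ so small that

$$\tfrac12\le f_k\le2n,\qquad\prod_i(Q_L^\top F_kQ_L)_{ii}\ge e^{2\Lambda_k-\zeta}f_k^m\det B^2 . \tag{12}$$

This choice does not depend on $h$ or $k$.

**Step 3: Find an ascent direction.** Define

$$\ell_k=\frac{\operatorname{tr}(B^{-2}L^{(k)})}{m},\quad Y_k=\frac{B^{-1}L^{(k)}B^{-1}}{\ell_k},\quad X_k=\frac{B^{-1}F_kB^{-1}}{f_k},\quad\Phi_k=-\log\det Y_k .$$

Both $Y_k$ and $X_k$ have trace $m$, so $\Phi_k\ge0$. Moreover,

$$Y_{k+1}=(1-\alpha_k)Y_k+\alpha_kX_k,\qquad1-\alpha_k=(1-h)\ell_k/\ell_{k+1}.$$

The basis $Q_L$ diagonalizes $L^{(k)}$, with eigenvalues $l_i$. The arithmetic–geometric mean inequality and (12) give

$$\operatorname{tr}(Y_k^{-1}X_k)=\frac{\ell_k}{f_k}\sum_i\frac{(Q_L^\top F_kQ_L)_{ii}}{l_i}\ge m\exp\Big(\frac{\Phi_k+2\Lambda_k-\zeta}{m}\Big), \tag{13}$$

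where we used $\prod_il_i=\ell_k^me^{-\Phi_k}\det B^2$.

Put $a_k=m\alpha_k/(1-\alpha_k)$, so that $(1-\alpha_k)^m\ge e^{-a_k}$. For any $Z$ with nonnegative eigenvalues, $\det(I+Z)\ge1+\operatorname{tr}Z$. Using (13) and $\Lambda_k\ge0$, we obtain

$$\Phi_{k+1}\le\Phi_k+a_k-\log\big(1+a_ke^{(\Phi_k-\zeta)/m}\big).$$

Convexity gives $\log(1+ae^y)\ge\log(1+a)+ay/(1+a)$, and also $a-\log(1+a)\le a^2/2$. Whenever $a_k\le1$, it follows that

$$\Phi_{k+1}\le(1-\theta_k)\Phi_k+\theta_k(\zeta+ma_k),\qquad\theta_k=\frac{a_k}{m(1+a_k)}. \tag{14}$$

**Step 4: Iterate the contraction.** We have $\ell_{k+1}=(1-h)\ell_k+hf_k$ and $\ell_0\le r$. Let $k_0=\lceil h^{-1}\log(2r)\rceil$. For $k\ge k_0$,

$$\tfrac14\le\ell_k\le3n,\qquad a_k=\frac{mhf_k}{(1-h)\ell_k}\le16mnh\le1 .$$

Since $(1-h)^{k_0}\ge1/(12r^2)$, we have $Y_{k_0}\succeq I/(36nr^3)$, and thus $\Phi_{k_0}\le m\log(36nr^3)$. Next, $\theta_k\ge a_k/(2m)\ge-\frac12\log(1-\alpha_k)$, so

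$$\prod_{j=k_0}^{k-1}(1-\theta_j)\le\Big((1-h)^{k-k_0}\frac{\ell_{k_0}}{\ell_k}\Big)^{1/2}\le\sqrt{12n}\,e^{-h(k-k_0)/2}.$$

Iterating (14) yields

$$\Phi_k\le\zeta+16m^2nh+m\sqrt{12n}\,\log(36nr^3)\,e^{-h(k-k_0)/2}\le3\zeta\qquad(k\ge k_\star), \tag{15}$$

by the bound on $h$ and for a large enough absolute constant $C_\star$.

**Step 5: Recover the preconditioner.** This step uses only (13) and $\Phi_k\le4\zeta$. The eigenvalues $y_i$ of $Y_k$ satisfy $\sum_i(y_i-1-\log y_i)=\Phi_k$. Each summand is nonnegative, and it is at least $(1-y_i)^2/2$ when $y_i\le1$. Therefore

$$\lambda_{\min}(Y_k)\ge1-\sqrt{8\zeta}=1-\frac{\delta}{16M}.$$

Since $\operatorname{tr}Y_k=m$, we get $\|Y_k-I\|\le\delta/16$. This proves the assertion about $L^{(k)}$.

Combining $\operatorname{tr}(Y_k^{-1}X_k)\le m/\lambda_{\min}(Y_k)$ with (13) gives $2\Lambda_k\le\zeta+\delta/8$, so $\Lambda_k\le\delta/8$. The same argument applies to the right Gram state. By Lemma 1(2),

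$$H^{Q_k}\preceq P_\star\preceq\frac{e^{\delta/4}}{1-\nu_0}H^{Q_k}.$$

For $\nu_0$ and $\iota$ small enough, $\|P_t-P_\star\|\le\iota$ now gives (3). □

### A.4 PROOF OF COROLLARY 1

*Proof.* Write $C=H^{Q_k}$. By (3), $P_t-C=C^{1/2}EC^{1/2}$ with $\|E\|\le\delta$. Hölder's inequality for Schatten norms gives $\|P_t-C\|_F\le\delta\|C\|_F$. Since $P_t$ is diagonal, this bounds the off-diagonal part of $C$ and proves part 1. Part 2 follows by taking diagonal entries in (3).

For part 3, put $T=C^{1/2}P_t^{-1}C^{1/2}$ and $y=C^{-1/2}Q_k^\top g$. Exact line search gives

$$\frac{\Delta_{Q_k,D_t}}{\Delta_{\rm GN}}=\frac{(y^\top Ty)^2}{\|y\|^2\|Ty\|^2}.$$

The condition number $\kappa$ of $T$ is at most $(1+\delta)/(1-\delta)$. Kantorovich's inequality bounds the ratio below by $4\kappa/(1+\kappa)^2\ge1-\delta^2$. □

## B PROOFS OF THE EXTENSIONS

### B.1 PROOF OF THEOREM 2

*Proof.* Steps 1 and 2 of Appendix A.3 hold for any sequence of bases determined by the past. For $k\le\Theta/h$, the states $L^{(k)}$ are bounded above and dominate $e^{-2\Theta}L^{(0)}$. They therefore lie in a compact set of positive definite matrices, and successive states differ by $O(h)$.

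We use the classical monotonicity of subspace iteration. For orthogonal $U$, let $U_j$ denote its first $j$ columns, and put

$$\mathcal J(U,L)=\sum_{j<m}\log\det(U_j^\top LU_j).$$

For fixed $j$, let $s_q=\det(U_j^\top L^qU_j)$. One QR step replaces $s_1$ by $s_3/s_2$. By the Cauchy–Binet formula, $(s_q)$ is the moment sequence of a probability distribution on $(0,\infty)$. Hence $s_3/s_2\ge s_2/s_1\ge s_1$.

Partition $C=U^\top LU$ after index $j$. Then $s_2=\det(C_{11}^2+C_{12}C_{21})$, which exceeds $s_1^2$ unless $C_{12}=0$. Thus a QR step never decreases $\mathcal J$, and it strictly increases $\mathcal J$ unless $C$ is diagonal.

Let $\vartheta=\zeta/(4m)$. Call period $k$ *regular* if $C=Q_L^\top L^{(k)}Q_L$ satisfies

$$e^{-\vartheta}\operatorname{Diag}(C)\prec C\prec e^{\vartheta}\operatorname{Diag}(C).$$

By compactness, the QR gain at irregular periods is bounded below by a positive constant. The function $\mathcal J$ is bounded, and each change of $L$ perturbs both $\mathcal J$ and the gain by $O(h)$. Summing over $k\le\Theta/h$ bounds the number of irregular periods independently of $h$.

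In a regular period, $C^{-1}\succeq e^{-\vartheta}\operatorname{Diag}(C)^{-1}$ and $\det\operatorname{Diag}(C)\le e^{m\vartheta}\det C$. Hence (13) and (14) hold with $3\zeta/2$ in place of $\zeta$. In an irregular period $k\ge k_0$,

$$\Phi_{k+1}\le\Phi_k+a_k\le(1-\theta_k)\Phi_k+O(h).$$

Thus (15) becomes $\Phi_k\le7\zeta/2+O(h)\le4\zeta$ for small $h$. In every regular period $k\ge k_\star$, Step 5 gives $2\Lambda_k\le3\zeta/2+\delta/8\le\delta/4$. Applying the same argument on the right proves (3) whenever both sides are regular. □

### B.2 PROOF OF THEOREM 3

*Proof.* Apply Proposition 1 in each period with $P_\star=\operatorname{Env}(H^{Q_k})$, chaining the periods as in Appendix A.3. This is legitimate because the Gram states do not affect the iterates within a period. Conclusion (a) gives the lower bound on $P_{(k+1)K}$ for small $\iota$.

Choose $C=A\otimes B$ with $H^2\preceq C^2$ and $d^{-1}\log(\det C/\det H)\le\log\chi(H)+\delta/4$. Set

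$$\hat L=\tau^{-1}B^{-1}LB^{-1},\quad\hat R=\tau^{-1}A^{-1}RA^{-1},\quad\hat g=\operatorname{vec}(\hat G)=\tau^{-1}C^{-1}g,\quad Z=\hat R\otimes\hat L .$$

The hatted variables obey the same KL rule. Define

$$\Psi=\tfrac n2\|\log\hat L\|_F^2+\tfrac m2\|\log\hat R\|_F^2,$$

whose sublevel sets are compact. Its derivative in the direction $(\hat G\hat R^{-1}\hat G^\top/n-\hat L,\ \hat G^\top\hat L^{-1}\hat G/m-\hat R)$ is

$$\hat g^\top Z^{-1}(\log Z)\hat g-\log\det Z\le\|\hat g\|^2-\hat g^\top Z^{-1}\hat g-\log\det Z,$$

where we used $\log z\le z-1$.

Conclusion (b) bounds $\sum_t\omega_t\|g_t\|^2$, so $\epsilon'\sum_t(1+\|g_t\|^2)=O(h)$ over a period. Starting in a fixed sublevel set, the states therefore move by $O(h)$ during the period. Freezing them at their initial values and expanding $\Psi$ gives

$$\Psi_{k+1}-\Psi_k\le h\sum_t\omega_t\big(\|\hat g_t\|^2-\hat g_t^\top Z_k^{-1}\hat g_t-\log\det Z_k\big)+O(h^2).$$

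Since $\|C^{-1}H\|\le1$, conclusion (b) and (11) give

$$\sum_t\omega_t\|\hat g_t\|^2\le\operatorname{tr}\big((H^{Q_k})^{-2}\bar\Sigma\big)=d+O(\sqrt\iota).$$

The basis $Q_k$ diagonalizes $\tau^{-2}R^{(k)}\otimes L^{(k)}$, with eigenvalues $z_i$. Hence

$$
\begin{aligned}
\sum_t\omega_t\hat g_t^\top Z_k^{-1}\hat g_t+\log\det Z_k&=\sum_i\Big(\frac{\bar\Sigma_{ii}}{z_i}+\log z_i\Big)-2\log\det C\\
&\ge d+\sum_i\log\bar\Sigma_{ii}-2\log\det C .
\end{aligned}
$$

By (a) and (b), $\sum_i\log\bar\Sigma_{ii}=2\log\det P_{(k+1)K}+O(\iota)$. Therefore

$$\Psi_{k+1}-\Psi_k\le2h\Big(\log\frac{\det C}{\det P_{(k+1)K}}+O(\sqrt\iota)\Big)+O(h^2). \tag{16}$$

Only the constant in $O(h^2)$ depends on the sublevel set. The term in parentheses is bounded above by a fixed constant, because $P_\star\succeq H^{Q_k}$. For fixed $\Theta$ and small $h$, induction thus keeps $\Psi_k$ in one sublevel set for all $k\le\bar k$.

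Summing (16) and using $\Psi\ge0$ gives

$$\frac1{\bar k}\sum_{k<\bar k}\log\det P_{(k+1)K}\le\log\det C+\frac{\Psi_0}{2\Theta}+O(\sqrt\iota)+O(h).$$

Choose $\iota$ small, then $\Theta$ large, and then $h_0$ small. □

### B.3 PROOF OF PROPOSITION 2

*Proof.* For a $2\times2$ matrix $C$ with $C_{12}\ne0$, the solutions of (2) are $P_{ii}=C_{ii}+|C_{12}|$ and $X_{12}=\operatorname{sign}C_{12}$.

(a) Take the basis $q_1=(3,1)/\sqrt{10}$, $q_2=(-1,3)/\sqrt{10}$. Then $q_1^\top Hq_2<0$, so in ambient coordinates $X=xx^\top$ with $x=q_1-q_2$. The next Gram state is proportional to $Hxx^\top H$, and $Hx\propto(3,-1)$. Its eigenbasis is the mirror image of $(q_1,q_2)$ in the first axis. By symmetry, the following refresh returns to $(q_1,q_2)$, up to signs and order.

(b) Let $Q_R=I$, and let $Q_L$ be the rotation by $\phi\in(0,\pi/4)$. With $s=\sin2\phi$ and $c=\cos2\phi$,

$$H^Q=\begin{pmatrix}3+2c&-2s\\-2s&3-2c\end{pmatrix}\oplus\begin{pmatrix}3-c&s\\s&3+c\end{pmatrix}.$$

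Choose the block-diagonal maximizer $X$. The right marginal of $PXP$ is diagonal, and the off-diagonal entry of its left marginal is

$$-\big[(3+2s)^2-4c^2\big]+\big[(3+s)^2-c^2\big]=3-6s-6s^2 .$$

This vanishes at $s=(\sqrt3-1)/2$. Take as Gram states $\tau^2$ times these marginals, rotated back to ambient coordinates. Their eigenbases are $Q_L$ and $Q_R$, and the recursion leaves them unchanged. Since $s\ne0$, the matrix $H^Q$ is not diagonal. □
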